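# Wasserstein-Robust Policy Evaluation and Learning for Continuous Treatment with Lipschitz Responses: Sharp Bounds and Minimax Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust dosing rules are commonly learned against a Kullback–Leibler (KL) ball, which reweights the training population but cannot move it. We let the adversary also transport covariates within a Wasserstein ball of order $q$. A transported unit receives a different dose, so the robust value depends on the unidentified joint law of a continuum of potential outcomes. For a scalar dose and bounded individual response curves with a known Lipschitz constant, we derive the sharp lower bound on this value for every policy.

We then determine how fast the bound can be learned. Assume $d$ covariates, a known propensity score bounded below, and an identified distribution function in a sufficiently large Hölder ball of order $\beta>1$. For $q>1$ and every positive transport radius, the minimax error of evaluating any nonconstant continuous policy is $N^{-(\beta-1)/(2\beta+d+1)}$, up to logarithms. One estimator attains this rate for all policies simultaneously. For small radii, it is also the minimax regret of every uniformly Lipschitz class containing two nonconstant policies with disjoint ranges, such as the affine class. Order $q=1$ is different: for affine policies and small radii, the sharp bound equals the KL-robust value minus a known penalty.

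## 1 Introduction

A dosing rule fitted in one hospital is often used in another, and a credit-limit rule fitted on one cohort is applied to the next. Distributionally robust optimization (DRO) prepares for such changes by scoring a policy at its worst value over a set of populations. Leung et al. (2025) brought this approach to continuous treatments. They combine a KL ball with a kernel inverse probability weighting (IPW) estimator, and evaluate a policy at the rate $N^{-2/5}$ in any covariate dimension.

A KL ball contains only reweightings of the training population. It does not cover the Warfarin study of Leung et al., where the training and test patients have disjoint age ranges. Wasserstein balls allow such changes of support, and those authors list guarantees for the Wasserstein metric first among their open technical questions.

The main obstacle is identification. When the covariates of a unit move, the policy changes its dose, and the adversary can choose the dose that is worst for that particular unit. The robust value therefore involves the minimum of each individual's response curve, while the data reveal only one marginal law per dose. For a binary treatment, the worst joint law is the countermonotone coupling. For a continuous treatment, one must solve a coupling problem with a continuum of marginals and then estimate its value.

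We do both for Lipschitz response curves. Our contributions are as follows.

1. We give a formula for the sharp lower bound on the robust value under combined KL and Wasserstein shifts. It holds for every policy and needs no smoothness of the outcome distributions (Theorem 1).
2. Under Hölder smoothness, we estimate the bound uniformly over all policies at the rate $N^{-(\beta-1)/(2\beta+d+1)}$, up to logarithms (Theorem 3). For $q>1$ and a large enough Hölder ball, this exponent is optimal for evaluating each nonconstant continuous policy (Theorem 4). For small radii it is also optimal for learning, over classes ranging from two suitable policies to all 1-Lipschitz policies (Theorem 5). Thus even an affine robust policy is as hard to learn as the dose derivative of the entire conditional response surface.
3. We show that the order of the metric matters. Under the same smoothness, with $q=1$, affine policies and a small radius, the criterion of Leung et al. with a norm penalty is exactly the sharp bound (Theorem 2).

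### 1.1 Literature Review

Kallus and Zhou (2018) introduced kernel IPW for policy learning with continuous treatments, and Ai et al. (2024) obtained oracle inequalities for it. Si et al. (2023) studied KL-robust learning with discrete actions. Leung et al. (2025) treated continuous actions, and Xu et al. (2026) gave doubly robust methods for robust pricing, with regret $\tilde O(N^{-s/(2s+1)})$ at smoothness $s=1,2$. These criteria involve the outcome law only at the prescribed dose. Kido (2022), Shen et al. (2024) and Luong et al. (2026) use transport balls that perturb the covariate law and the conditional outcome laws separately.

The closest work is Adjaho and Christensen (2022). For binary treatments, they show that transporting covariates makes robust welfare depend on the joint law of the two potential outcomes. They derive sharp bounds and convergence rates. Our formulation follows theirs, and the dual has the form of Blanchet and Murthy (2019). Compositions of reweighting and transport appear in Birrell and Ebrahimi (2023). Theorem 2 parallels the Lipschitz regularization identity of Mohajerin Esfahani and Kuhn (2018). We know of no earlier sharp bound or minimax rate for this criterion with a continuous treatment.

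Several of our tools are classical. The slope restriction is the smooth treatment response assumption of Kim et al. (2018). Our bound on the law of a minimum is of the type of Rice (1945), Hunter (1976) and Worsley (1982). Couplings that are extremal at all levels at once are known without path constraints (Lai and Robbins, 1976) and for martingales (Henry-Labordère et al., 2016). Our greedy construction is related to planar maximum flow (Ford and Fulkerson, 1956). The statistical lower bounds use moment matching (Lepski et al., 1999; Cai and Low, 2011), with unbalanced priors as in Canonne et al. (2022).

## 2 Background

### 2.1 Notations and Assumptions

A unit has covariates $X\in\mathcal X=[0,1]^d$ and a response curve $Y(\cdot)$ on $\mathcal A=[0,1]$, with joint law $\mathbb P_0$. We observe $N$ i.i.d. triples $(X_i,A_i,Y_i)$. A policy is a Borel map $\pi:\mathcal X\to\mathcal A$. We write $\|\cdot\|$ for the Euclidean norm and
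$$F_x(a,y)=\mathbb P_0(Y(a)\le y\mid X=x).$$

**Assumption 1** (Consistency and unconfoundedness). $Y=Y(A)$, and $Y(\cdot)$ is independent of $A$ given $X$.

**Assumption 2** (Positivity). The density $f_0(a|x)$ of $A$ given $X$ is known and is at least $\epsilon\in(0,1]$.

**Assumption 3** (Bounded slope). Almost surely $Y(\cdot)\in\mathcal Y$, the set of $L$-Lipschitz functions from $\mathcal A$ to $[0,M]$. The constants $L,M>0$ are known.

Theorem 1 needs only these three assumptions. The other theorems also use the following.

**Assumption 4** (Smoothness). $X$ has a density $p$, and $G(x,a,y)=p(x)F_x(a,y)$ has Hölder norm of order $\beta>1$ at most $B$ on $\mathcal X\times\mathcal A\times\mathbb R$. That is, its derivatives of order below $\beta$ are bounded by $B$, and those of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$.

The density $p$ may vanish on part of $\mathcal X$. Let $\mathcal P$ be the set of laws satisfying Assumptions 1–4. All proofs are in the Appendix.

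### 2.2 Problem Setup

The observed law determines the law of $(X,Y(a))$ for each $a$, and nothing more about $\mathbb P_0$. The identified set $\mathcal I$ therefore consists of all laws on $\mathcal X\times\mathcal Y$ that share these marginals with $\mathbb P_0$.

Fix $\eta,\rho\ge0$ and $q\ge1$. Let $\mathcal U_{\mathbb P}(\eta,\rho)$ be the set of laws of triples $(X,Y(\cdot),X')$, with $X'\in\mathcal X$, such that
$$\mathrm{KL}\big(\mathrm{law}(X,Y(\cdot))\,\|\,\mathbb P\big)\le\eta,\qquad \mathbb E\|X-X'\|^q\le\rho^q .$$
The deployment population is $(X',Y(\cdot))$. Both its covariate support and its conditional outcome laws can differ from those in training. Our target is
$$Q_{\rm DRO}(\pi)=\inf_{\mathbb P\in\mathcal I}\ \inf_{\mathcal U_{\mathbb P}(\eta,\rho)}\mathbb E\,[Y(\pi(X'))].\tag{1}$$
This is the largest guarantee that the observed law and the assumptions support.

The case $\eta=0$ is the pure Wasserstein problem. The case $\rho=0$ is the criterion of Leung et al., which we denote by $Q_{\rm KL}(\pi)$. It depends only on the distribution function $H_\pi$ of $Y(\pi(X))$. From now on $\rho>0$. Directly from (1),
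$$Q_{\rm KL}(\pi)-L\,\mathrm{Lip}(\pi)\,\rho\ \le\ Q_{\rm DRO}(\pi)\ \le\ Q_{\rm KL}(\pi).\tag{2}$$

## 3 Distributionally Robust Policy Evaluation

### 3.1 The Identification of $Q_{\rm DRO}(\pi)$

**Definition 1.** A *zigzag* is a continuous $\gamma:\mathcal A\to\mathbb R$ such that, for some $n$, we have $\gamma(0)\in(L/n)\mathbb Z$ and $\gamma$ has slope $L$ or $-L$ on each piece $[i/n,(i+1)/n]$. For a function $F(a,y)$ and a barrier $\theta:\mathcal A\to\mathbb R$, set
$$\Lambda_F(\gamma)=F(0,\gamma(0))+\sum_{\text{rising pieces }[a,a']}\big\{F(a',\gamma(a'))-F(a,\gamma(a))\big\},$$
$$C_F(\theta)=\inf\{\Lambda_F(\gamma):\gamma\text{ is a zigzag},\ \gamma\ge\theta\}.$$

There are countably many zigzags, so the infima below are measurable. For $\lambda\ge0$, define
$$k_{\pi,\lambda}(x,a)=\inf_{x'\in\mathcal X}\big\{L|a-\pi(x')|+\lambda\|x-x'\|^q\big\},\qquad H_{\pi,\lambda}(t)=\mathbb E\,C_{F_X}\big(t-k_{\pi,\lambda}(X,\cdot)\big).$$
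For measurable $H:[0,M]\to[0,1]$ and $\alpha>0$, define
$$\phi(H,\alpha)=-\alpha\log\Big(e^{-M/\alpha}+\frac1\alpha\int_0^Me^{-t/\alpha}H(t)\,dt\Big)-\alpha\eta .$$
If $H$ is a distribution function on $[0,M]$, the argument of the logarithm equals $\int e^{-t/\alpha}dH$. Put $\bar\lambda=M/\rho^q$.

**Theorem 1.** *Under Assumptions 1–3, for every policy $\pi$, each $H_{\pi,\lambda}$ is a distribution function on $[0,M]$, and*
$$Q_{\rm DRO}(\pi)=\max_{0\le\lambda\le\bar\lambda}\ \sup_{\alpha>0}\ \big\{\phi(H_{\pi,\lambda},\alpha)-\lambda\rho^q\big\}.\tag{3}$$

For an $L$-Lipschitz barrier $\theta$, the proof shows that $C_F(\theta)$ is the largest probability with which a response curve can reach or fall below $\theta$.

For example, suppose all doses share a distribution function $F_*$ whose density $f_*$ is continuous and nondecreasing up to the median. Constant curves give $\mathbb P(\min_aY(a)\le t)=F_*(t)$. For $t$ below the median, the largest value compatible with the same data is $F_*(t)+Lf_*(t)/2$, provided this is at most $1/2$. The calculation appears in the proof of Proposition 4.

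In one regime, (3) reduces to the left side of (2).

**Theorem 2.** *Let $q=1$ and let Assumptions 1–4 hold. There is $\rho_1>0$, depending only on $(\beta,B,d,L,M,\eta)$, such that for all $\rho\le\rho_1$ and every affine policy $\pi(x)=w_0+w^\top x$,*
$$Q_{\rm DRO}(\pi)=Q_{\rm KL}(\pi)-L\|w\|\rho .$$

In this regime, any estimator of $Q_{\rm KL}$ yields an estimator of $Q_{\rm DRO}$ with the same error.

### 3.2 The Estimation of $Q_{\rm DRO}(\pi)$

Write $G_x=G(x,\cdot,\cdot)$ and $g=\partial_aG+L\,\partial_yG$. Since $C_F$ is positively homogeneous in $F$, we have $H_{\pi,\lambda}(t)=\int C_{G_x}(t-k_{\pi,\lambda}(x,\cdot))\,dx$. For every zigzag,
$$\Lambda_{G_x}(\gamma)=G(x,0,\gamma(0))+\int_0^1\frac{L+\gamma'(a)}{2L}\,g(x,a,\gamma(a))\,da.\tag{4}$$
It thus suffices to estimate $G$ and $g$. Algorithm 1 uses a constant $\alpha_0$, given in Proposition 3, that depends only on the model constants.

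**Algorithm 1** (Wasserstein-robust policy evaluation).

1. Set $1/h=\lceil(N/\log N)^{1/(2\beta+d+1)}\rceil$. Form boxes by dividing each side of $\mathcal X\times\mathcal A\times[0,M]$ into $1/h$ equal parts.
2. On each box, take a Lebesgue-orthonormal basis of the polynomials of degree below $\beta$, extended by zero. Summing over all basis functions $\varphi$, set
$$\hat G=\sum_\varphi\hat c_\varphi\,\varphi,\qquad \hat c_\varphi=\frac1N\sum_{i=1}^N\frac{1}{f_0(A_i|X_i)}\int_{Y_i}^M\varphi(X_i,A_i,y)\,dy .$$
3. Compute $\hat g=\partial_a\hat G+L\,\partial_y\hat G$ box by box. For $y\notin[0,M]$, set $\hat g=0$ and give $\hat G$ its value at the nearest endpoint.
4. Define $\hat H_{\pi,\lambda}$ as $H_{\pi,\lambda}$ with $(\hat G,\hat g)$ in place of $(G,g)$ in (4), and clip it to $[0,1]$.
5. Return $\hat Q_{\rm DRO}(\pi)=\sup_{0\le\lambda\le\bar\lambda}\sup_{\alpha\ge\alpha_0}\{\phi(\hat H_{\pi,\lambda},\alpha)-\lambda\rho^q\}$.

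### 3.3 The Statistical Property of $\hat Q_{\rm DRO}(\pi)$

Let
$$\psi_N=N^{-(\beta-1)/(2\beta+d+1)} .$$

**Theorem 3.** *Under Assumptions 1–4, for $N\ge2$, with probability at least $1-1/N$,*
$$\sup_\pi\big|\hat Q_{\rm DRO}(\pi)-Q_{\rm DRO}(\pi)\big|\le C\,\psi_N\sqrt{\log N}.$$
*The supremum is over all Borel policies, and $C$ depends only on $(\beta,B,d,L,M,\epsilon,\eta)$.*

The rate $\psi_N$ is that of estimating a derivative of a regression function of $d+1$ variables. The target is a single number averaged over the covariates, so one might expect a much better estimator to exist. The next theorem rules this out. In it, $B_0$ is a constant depending only on $(\beta,L,M)$.

**Theorem 4.** *Let $q>1$, $\rho>0$, $\eta\ge0$ and $B\ge B_0$. For every nonconstant continuous policy $\pi$, there is $c>0$ such that*
$$\liminf_{N\to\infty}\ \inf_{\tilde Q}\ \sup_{\mathcal P}\ \mathbb P\Big(|\tilde Q-Q_{\rm DRO}(\pi)|\ge\frac{c\,\psi_N}{\log^4N}\Big)\ge\frac12 ,$$
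*where the infimum is over all estimators. The bound holds even if $X$ and $A$ are known to be independent and uniform.*

The reason is that a rapid oscillation $u(x,a)$ of the marginals obstructs the curves that the adversary would like to use. It raises the sharp bound in proportion to $\iint|\partial_au|$, whatever its sign, so the contributions of different covariate values do not cancel.

For $\beta=3$ the exponent is $2/(d+7)$. With three derivatives in the dose, Leung et al. obtain $2/5$ for $Q_{\rm KL}$ in every dimension.

## 4 Distributionally Robust Policy Learning

### 4.1 The Estimation of $\pi^*_{\rm DRO}$

Given a class $\Pi$, the ideal policy $\pi^*_{\rm DRO}$ maximizes $Q_{\rm DRO}$ over $\Pi$. We take any $\hat\pi_{\rm DRO}\in\Pi$ satisfying
$$\hat Q_{\rm DRO}(\hat\pi_{\rm DRO})\ge\sup_{\pi\in\Pi}\hat Q_{\rm DRO}(\pi)-1/N .$$
Steps 1–3 of Algorithm 1 do not involve the policy and are run once.

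### 4.2 The Statistical Property of $\hat\pi_{\rm DRO}$

**Definition 2.** The regret of $\pi\in\Pi$ is $R_{\rm DRO}(\pi)=\sup_{\pi'\in\Pi}Q_{\rm DRO}(\pi')-Q_{\rm DRO}(\pi)$.

**Theorem 5.**

*(i) Under Assumptions 1–4, for every class $\Pi$ and $N\ge2$, with probability at least $1-1/N$,*
$$R_{\rm DRO}(\hat\pi_{\rm DRO})\le 2C\psi_N\sqrt{\log N}+1/N ,$$
*where $C$ is the constant of Theorem 3.*

*(ii) Let $q>1$, $\eta\ge0$ and $B\ge B_0$. Suppose that the members of $\Pi$ share a Lipschitz constant, and that $\Pi$ contains two nonconstant policies with disjoint ranges. Then there is $\rho_0>0$ such that, for each $\rho\in(0,\rho_0]$ and some $c>0$,*
$$\liminf_{N\to\infty}\ \inf_{\tilde\pi}\ \sup_{\mathcal P}\ \mathbb P\Big(R_{\rm DRO}(\tilde\pi)\ge\frac{c\,\psi_N}{\log^4N}\Big)\ge\frac12 ,$$
*where the infimum is over all $\Pi$-valued estimators.*

Part (ii) applies to the pair $\{x_1/3,\,1-x_1/3\}$, to the affine policies, and to all 1-Lipschitz policies. For small radii these classes have the same minimax exponent, so simplifying the class does not remove the dependence on $d$.

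Large radii behave differently. If $\rho\ge\sqrt d$, the adversary can move all units to one point. No policy then beats the best constant dose, and covariates play no role in a class that contains the constants.

## 5 Conclusion, Limitation and Future Work

**Conclusion.** With Lipschitz response curves, the best Wasserstein-robust guarantee that the data support is given by (3). Under the conditions of Theorems 3–5, the minimax exponent for evaluating and optimizing it is $(\beta-1)/(2\beta+d+1)$ when $q>1$. For $q=1$, affine policies and small radii, a penalized KL criterion suffices.

**Future Work and Limitations.** Our upper and lower bounds differ by logarithmic factors, and the lower-bound constants are not uniform as $\rho\to0$. We assume a scalar dose and known $L$, $\beta$, $B$ and propensity score. Transport acts on the covariates, with each unit keeping its curve. The results are statistical: we report no experiments and give no computational guarantee for the maximization over $\Pi$. Vector doses and curvature restrictions would need a different extremal coupling.

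## Appendix A: Proofs

The proof of Theorem 1 uses only Proposition 1, so the later auxiliary results may use Theorem 1.

### A.1 Auxiliary Results

#### Auxiliary Result 1: An extremal joint law

**Proposition 1.** *Let Assumption 3 hold, and let $k(x,a)$ be continuous and $L$-Lipschitz in $a$. Put $Z=\min_a\{Y(a)+k(X,a)\}$. Every $\mathbb P\in\mathcal I$ satisfies*
$$\mathbb P(Z\le t)\le\mathbb E\,C_{F_X}(t-k(X,\cdot)),$$
*and a single $\mathbb P^*\in\mathcal I$ attains equality for all $t$.*

*Proof.* In Steps 1–3, we condition on $X=x$ and suppress $x$. Assumption 3 gives
$$F(a,y)\le F(a',y+L|a-a'|).\tag{5}$$

*Step 1: the inequality.* Let $\gamma\ge t-k$ be a zigzag and put $I(a)=\mathbf 1\{Y(a)\le\gamma(a)\}$. Then $I$ is nondecreasing on rising pieces and nonincreasing on falling pieces. Hence
$$\mathbf 1\{Z\le t\}\le\max_aI(a)\le I(0)+\sum_{\text{rising }[a,a']}\{I(a')-I(a)\}.$$
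The right side has mean $\Lambda_F(\gamma)$.

*Step 2: a greedy walk.* Fix $n$ and write $b=L/n$, $F_{i,j}=F(i/n,jb)$ and $k_i=k(i/n)$. We construct a walk $J_0,\dots,J_n$ with steps $\pm1$ and $i+J_i$ odd, such that
$$\mathbb P(J_i<j)=F_{i,j}\quad\text{whenever } i+j\text{ is even}.\tag{6}$$
This condition defines the law of $J_0$. Let $S_i=\min_{l\le i}(bJ_l+k_l)$.

Suppose (6) holds at step $i$, and let $i+j$ be odd. By (5), the number $e_{i,j}=F_{i+1,j}-F_{i,j-1}$ lies between $0$ and $F_{i,j+1}-F_{i,j-1}=\mathbb P(J_i=j)$. Inside $\{J_i=j\}$, select an event of probability $e_{i,j}$ on which $S_i$ is largest, randomizing among ties. The walk steps down on that event and up on the rest. Then $\mathbb P(J_{i+1}<j)=F_{i,j-1}+e_{i,j}$, which is (6) at step $i+1$. The construction does not depend on $t$.

*Step 3: its hitting probability.* Fix $t$. For $i+j$ even, let
$$U_{i,j}=\mathbb P(S_i\le t\ \text{ or }\ J_i<j),$$
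and call $(i,j)$ *free* if $(j+1)b+k_i>t$. If $(0,j)$ is free, then $U_{0,j}=F_{0,j}$.

Suppose $(i+1,j)$ is free. On $\{J_{i+1}>j\}$, the events $\{S_{i+1}\le t\}$ and $\{S_i\le t\}$ coincide. Therefore
$$U_{i+1,j}=U_{i,j-1}+\mathbb P(S_i>t,\ J_i=j,\ J_{i+1}=j-1).$$
Since $\mathbb P(S_i>t,J_i=j)=U_{i,j+1}-U_{i,j-1}$, the greedy rule gives
$$U_{i+1,j}=\min\{U_{i,j+1},\ U_{i,j-1}+e_{i,j}\}.\tag{7}$$
The point $(i,j+1)$ is free because $|k_{i+1}-k_i|\le b$. If $(i,j-1)$ is not free, then $J_i=j$ forces $S_i\le t$, so $U_{i,j+1}=U_{i,j-1}$. In all cases a free predecessor attains the minimum in (7).

Let $(n,j)$ be the lowest free point at step $n$. Then $J_n<j$ forces $S_n\le t$, so $U_{n,j}=\mathbb P(S_n\le t)$. Tracing (7) backwards gives a zigzag $\gamma$ through free points with $\Lambda_F(\gamma)=U_{n,j}$. The function $\gamma+k$ exceeds $t-b$ at the grid points and is monotone between them. Thus
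$$\mathbb P(S_n\le t)\ge C_F(t-b-k)\quad\text{for all }t.\tag{8}$$

*Step 4: the limit.* Run the construction conditionally on $X$, and let $Y^n$ interpolate the points $(i/n,bJ_i)$ linearly. These curves are $L$-Lipschitz, with values in $[-b,M+b]$. By the Arzelà–Ascoli and Prokhorov theorems, a subsequence of the laws of $(X,Y^n)$ has a weak limit $\mathbb P^*$.

By (6), given $X$, the variable $Y^n(a)$ can be coupled to within $3b$ of $Y(a)$. Hence $\mathbb P^*\in\mathcal I$. The functional $Z$ is continuous, and its value at $(X,Y^n)$ is at most $S_n$. For $\delta>0$, the portmanteau theorem and (8) give
$$\mathbb P^*(Z\le t+\delta)\ge\mathbb E\,C_{F_X}(t-k(X,\cdot)).$$
Let $\delta\downarrow0$. ∎

#### Auxiliary Result 2: Lipschitz barriers

Under Assumption 4, we use (4) to define $\Lambda_{G_x}(\gamma)$ for every $L$-Lipschitz $\gamma$.

**Proposition 2.** *Under Assumptions 3–4, the infimum defining $C_{G_x}(\theta)$ is unchanged if it is taken over all $L$-Lipschitz $\gamma\ge\theta$. Moreover $g\ge0$, and for every zigzag $\gamma$ and every $a_0\in\mathcal A$,*
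$$\Lambda_{G_x}(\gamma)\ge G(x,a_0,\gamma(a_0))+\int_{a_0}^1\frac{L+\gamma'(a)}{2L}\,g(x,a,\gamma(a))\,da.\tag{9}$$

*Proof.* Given an $L$-Lipschitz $\gamma$, let $j_i$ be the least integer with $i+j_i$ even and $j_iL/n\ge\gamma(i/n)$. Then $|j_{i+1}-j_i|=1$. The zigzags $\gamma_n$ through these points lie above $\gamma$ and converge to it uniformly. Hence $\gamma_n'\to\gamma'$ weakly in $L^2$, while $g(x,a,\gamma_n(a))$ converges uniformly in $a$. So $\Lambda_{G_x}(\gamma_n)\to\Lambda_{G_x}(\gamma)$.

By (5), $G_x$ is nondecreasing along rising pieces and nonincreasing along falling pieces. This gives $g\ge0$ and (9). ∎

#### Auxiliary Result 3: Stability of the KL dual

**Proposition 3.** *Under Assumptions 3–4, there is $\alpha_0>0$, depending only on $(\beta,B,d,L,\eta)$, with the following properties. Put $\mathcal R(H)=\sup_{\alpha\ge\alpha_0}\phi(H,\alpha)$ and $K=e^{M/\alpha_0}$.*

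*(a) For $H=H_{\pi,\lambda}$ or $H=H_\pi$, we have $\sup_{\alpha>0}\phi(H,\alpha)=\mathcal R(H)$.*

*(b) On measurable functions $[0,M]\to[0,1]$, the functional $\mathcal R$ is convex and $K$-Lipschitz in $L^1$. If $H'\le H$, then $\mathcal R(H')-\mathcal R(H)\ge\|H-H'\|_1/K$.*

*Proof.* (a) Let $s=\min(1,\beta-1)$. Raising the barrier by $\delta$ in (4) shows that
$$H(t+\delta)-H(t)\le C_0\delta^s$$
for $H=H_{\pi,\lambda}$, with $C_0$ independent of $\pi$ and $\lambda$. The same holds for $H_\pi$, whose density is at most $B$.

Let $Z\sim H$ and $V=-Z/\alpha-\log\mathbb Ee^{-Z/\alpha}$. Write $\mathbb E_\alpha$ for expectation under the density $e^V$. Differentiation gives $\partial_\alpha\phi=\mathbb E_\alpha V-\eta$.

Suppose this derivative is nonpositive. Since $\mathbb E_\alpha V_-\le1/e$, we get $\mathbb E_\alpha|V|\le\eta+1$. With $v=2(\eta+1)$, Markov's inequality yields
$$\tfrac12\le\mathbb P_\alpha(|V|\le v)\le e^v\,\mathbb P(|V|\le v)\le e^vC_0(2\alpha v)^s.$$
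Thus $\alpha\ge\alpha_0:=(2v)^{-1}(2C_0e^v)^{-1/s}$, and $\phi(H,\cdot)$ increases on $(0,\alpha_0)$.

(b) Each $\phi(\cdot,\alpha)$ is convex. Its derivative in a direction $\dot H$ is $-W^{-1}\int_0^M e^{-t/\alpha}\dot H(t)\,dt$, where $W\in[e^{-M/\alpha},1]$ is the argument of the logarithm. For $\alpha\ge\alpha_0$, the weight $e^{-t/\alpha}/W$ lies in $[1/K,K]$. All three properties pass to the supremum. ∎

Combine this with Theorem 1 and (4). For two laws in $\mathcal P$ with functions $(G,g)$ and $(\tilde G,\tilde g)$, we obtain
$$\sup_\pi|Q_{\rm DRO}-\tilde Q_{\rm DRO}|\le KM\int_{\mathcal X}\Big[\sup_y|G-\tilde G|(x,0,y)+\int_0^1\sup_y|g-\tilde g|(x,a,y)\,da\Big]dx.\tag{10}$$
The same bound holds with $(\hat Q_{\rm DRO},\hat G,\hat g)$ in place of $(\tilde Q_{\rm DRO},\tilde G,\tilde g)$.

#### Auxiliary Result 4: Oscillations raise the robust value

**Baselines.** Fix a smooth density $f_*$ on $\mathbb R$, with distribution function $F_*$, such that:

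- it is positive exactly on $(0,M)$ and symmetric about $M/2$;
- it is nondecreasing up to $M/2$;
- it equals a constant $\kappa\le1/(2(M+L))$ on $[M/8,3M/8]$.

Let $B_0$ be $2$ plus the Hölder norm of $F_*$, and assume $B\ge B_0$.

In all constructions, $X$ and $A$ are independent and uniform, so $G=F$. A smooth family of distribution functions on $[0,M]$ with $|\partial_aF|\le L\,\partial_yF$ satisfies (5). Its quantile curves are then $L$-Lipschitz, so the family comes from a law satisfying Assumption 3. Call such a family a *baseline* if its Hölder norm is at most $B-1$ and $F_x(a,y)=F_*(y)$ for $y\le M/2$.

**Location.** Let $q>1$, and let $\pi$ be continuous and nonconstant. Choose two points at which $\pi$ differs by $\omega>0$, and cut the segment between them into $n$ equal pieces. The image of some piece contains an interval $I'$ of length $6r$, where $r=\omega/(6n)$.

Let $I$ be the middle third of $I'$, and let $D\subset\mathcal X$ be a cube of side $1/n$ meeting that piece. Since $q>1$, we can fix $n$ so large that
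$$0\le k_{\pi,\lambda}(x,a)\le\bar\lambda(2\sqrt d/n)^q\le Lr\le M/32\qquad(x\in D,\ a\in I',\ \lambda\le\bar\lambda).\tag{11}$$

**Perturbation.** For small $h$, place a grid of $m\asymp h^{-(d+1)}$ disjoint cubes of side $h$, with centres $z_j$, inside $D\times I$. Let $\Omega\ne0$ be smooth, supported in $(-\frac12,\frac12)^{d+1}$, and even in its last coordinate. Let $\chi$ be smooth, supported in $[M/8,3M/8]$, and equal to $1$ on $[3M/16,5M/16]$. For a baseline $F$ and $\xi\in[-1,1]^m$, put
$$F^\xi_x(a,y)=F_x(a,y)+u(x,a)\chi(y),\qquad u(x,a)=\tau\sum_j\xi_j\,\Omega\Big(\frac{(x,a)-z_j}{h}\Big),\qquad\tau=c_0h^\beta .$$

For small $c_0$, the Hölder norm of $u\chi$ is at most $1/2$. On the support of $\chi$, we have $\partial_yF^\xi\ge\kappa-O(\tau)$ and $|\partial_aF^\xi|=O(\tau/h)$. Hence $F^\xi$ defines a law in $\mathcal P$ for small $h$. Write $Q_\xi$ for its robust value.

**Proposition 4.** *There are $c_1,C_1>0$, independent of $h$, such that the following hold for small $h$.*

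*(a) For every policy $\pi'$, $\ |Q_\xi(\pi')-Q_{\xi'}(\pi')|\le C_1\dfrac{\tau}{hm}\sum_j|\xi_j-\xi_j'|$.*

*(b) If the $\xi_j$ are i.i.d. with mean zero, then $\mathbb E\,Q_\xi(\pi)\ge Q_0(\pi)+c_1\dfrac\tau h\,\mathbb E|\xi_1|$.*

*Proof.* Part (a) follows from (10), since $u(x,0)=0$ and cube $j$ contributes $O(\tau h^d|\xi_j-\xi_j'|)$.

For (b), fix a $\lambda$ that attains (3) under the baseline, and write $\theta=t-k_{\pi,\lambda}(x,\cdot)$. As an infimum of affine functions, $C_{F_x^\xi}(\theta)$ is concave in $\xi$. Hence
$$\mathbb E\,C_{F^\xi_x}(\theta)\le C_{F_x}(\theta)\quad\text{for all }(x,t).\tag{12}$$
We improve this for $x\in D$ and $t\in T=[7M/32,9M/32]$.

*The barrier $\theta$ is optimal under the baseline.* For $\gamma\le M/2$, formula (4) becomes
$$\Lambda_{F_x}(\gamma)=\frac12\Big[F_*(\gamma(0))+F_*(\gamma(1))+L\int_0^1f_*(\gamma(a))\,da\Big].\tag{13}$$
This is nondecreasing in $\gamma$. Since $\theta\le t$, its value at $\theta$ is at most $\kappa(M+L)\le1/2$. A zigzag that exceeds $M/2$ somewhere costs at least $1/2$, by (9). With Proposition 2, we conclude that $C_{F_x}(\theta)=\Lambda_{F_x}(\theta)$.

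*A cheaper barrier exists under the perturbation.* Let $\gamma^\circ$ equal $t+Lr/2$ at the left end of $I$ and have derivative $-L\,\mathrm{sign}(\partial_au)$ on $I$. Outside $I$, let it descend at slope $L$ away from $I$ on both sides.

On each cube, $\partial_au$ is odd in the dose about the centre. So $\gamma^\circ$ returns to $t+Lr/2$ after each cube, and it stays in $[t,t+Lr]$ on $I$ when $h\le r$.

Put $\gamma=\max(\theta,\gamma^\circ)$. By (11):

- $\gamma=\gamma^\circ$ on $I$;
- $\gamma=\theta$ at the endpoints of $I'$ and outside $I'$;
- on $I'$, both $\gamma$ and $\theta$ lie in $[3M/16,5M/16]$.

In this range $f_*=\kappa$ and $\chi=1$. Thus (13) gives $\Lambda_{F_x}(\gamma)=\Lambda_{F_x}(\theta)$, and (4) gives
$$C_{F^\xi_x}(\theta)\le\Lambda_{F_x}(\theta)+\int_I\frac{L+\gamma'}{2L}\,\partial_au\,da=C_{F_x}(\theta)-\frac12\int_I|\partial_au|\,da .$$

Integrating over $x$ and using (12), we obtain
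$$\mathbb E\,H^\xi_{\pi,\lambda}\le H^0_{\pi,\lambda}-\tfrac12\,\mathbf 1_T\,\tau h^dm\,\|\partial_a\Omega\|_1\,\mathbb E|\xi_1| .$$
By convexity, $\mathbb E\,\mathcal R(H^\xi_{\pi,\lambda})\ge\mathcal R(\mathbb E H^\xi_{\pi,\lambda})$. Proposition 3 and (3) now give (b). ∎

#### Auxiliary Result 5: Indistinguishable priors

**Proposition 5.**

*(a) For $R\ge1$ and an integer $\ell\ge1$, there are symmetric laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $\ell$. Their first absolute moments satisfy $\mu_1\ge R\mu_0$ and $\mu_1\ge1/(2R\ell^4)$.*

*(b) Let $h=N^{-1/(2\beta+d+1)}$ and $\ell=\lceil\log N\rceil$, and let $c_0$ be small. Perturb a baseline as above on any collection of disjoint cubes, with independent coefficients, each drawn from $\nu_0$ or $\nu_1$. Any two assignments of these priors give laws of the sample at total variation distance $o(1)$.*

*Proof.* (a) Let $v=1/(R\ell^4)$. For a polynomial $P$ of degree at most $\ell$, Markov's inequality $\|P''\|_\infty\le\ell^4\|P\|_\infty$ on $[-1,1]$ gives
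$$\big|\tfrac12P(v)+\tfrac12P(-v)-P(0)\big|\le(v/R)\,\|P\|_\infty .$$
By the Hahn–Banach and Riesz theorems, this linear functional is represented by a signed measure $\sigma$ of total variation at most $v/R$. We may symmetrize $\sigma$, and its total mass is zero.

The measures $\delta_0+\sigma^+$ and $\frac12(\delta_v+\delta_{-v})+\sigma^-$ therefore have equal moments up to order $\ell$, and a common mass in $[1,2]$. Their first absolute moments are at most $v/R$ and at least $v$, respectively. Normalize them to obtain $\nu_0$ and $\nu_1$.

(b) Condition on all $(X_i,A_i)$, whose law does not depend on $\xi$. Different cubes are then independent. For a cube $j$ containing $n_j$ observations, the likelihood ratio to the baseline is $\prod_i(1+\xi_j\zeta_i)$, where
$$\zeta_i=\frac\tau\kappa\,\Omega\Big(\frac{(X_i,A_i)-z_j}h\Big)\chi'(Y_i).$$
Under the baseline, the $\zeta_i$ are independent, centred, and bounded by $C_2\tau$ for a constant $C_2$. Products of them over distinct index sets are orthogonal. By moment matching, the squared total variation distance between the two mixtures on this cube is at most
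$$\sum_{l>\ell}\binom{n_j}{l}(C_2\tau)^{2l}.$$

Now $\mathbb E\binom{n_j}l\le(Nh^{d+1})^l/l!$ and $Nh^{d+1}\tau^2=c_0^2$. For $c_0\le1/C_2$, the display therefore has mean at most $1/\ell!$. There are at most $N$ cubes, so the total distance is at most $N/\sqrt{\ell!}$, which tends to zero. ∎

### A.2 Proofs of Results in the Main Paper

#### Proof of Theorem 1

The set $\mathcal U=\bigcup_{\mathbb P\in\mathcal I}\mathcal U_{\mathbb P}(\eta,\infty)$ is convex, because $\mathcal I$ is convex and KL is jointly convex. Hence
$$v(z)=\inf\{\mathbb E\,Y(\pi(X')):\text{the law is in }\mathcal U,\ \mathbb E\|X-X'\|^q\le z\}$$
is a convex nonincreasing function from $[0,\infty)$ to $[0,M]$. It has a subgradient $-\lambda$ at $\rho^q$, and comparison with $z=0$ shows that $\lambda\le\bar\lambda$. Weak duality and the subgradient inequality give
$$Q_{\rm DRO}(\pi)=\max_{0\le\lambda\le\bar\lambda}\Big\{\inf_{\mathcal U}\mathbb E\big[Y(\pi(X'))+\lambda\|X-X'\|^q\big]-\lambda\rho^q\Big\}.$$

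The graph of $\pi$ is totally bounded. So $X'$ can be chosen measurably from a finite set to bring the integrand within any given tolerance of
$$Z_\lambda=\inf_{x'}\{Y(\pi(x'))+\lambda\|X-x'\|^q\}=\min_a\{Y(a)+k_{\pi,\lambda}(X,a)\}\in[0,M].$$
The second equality holds because $Y(\cdot)$ is $L$-Lipschitz.

For a bounded variable $Z$, KL duality (Hu and Hong, 2013) states that
$$\inf_{\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le\eta}\mathbb E_{\tilde{\mathbb P}}Z=\sup_{\alpha>0}\{-\alpha\log\mathbb E_{\mathbb P}e^{-Z/\alpha}-\alpha\eta\}.$$
The right side is monotone in the stochastic order. By Proposition 1, $H_{\pi,\lambda}$ is the distribution function of the stochastically smallest law of $Z_\lambda$ over $\mathcal I$. This proves (3). ∎

The proof also yields a *locality* property. If $\pi$ takes values in a closed interval $\mathcal A'$, then $Q_{\rm DRO}(\pi)$ depends only on the marginals at doses in $\mathcal A'$. Indeed, $Z_\lambda$ depends only on $X$ and the curve restricted to $\mathcal A'$. Any law of restricted curves with the right marginals extends to a member of $\mathcal I$: outside $\mathcal A'$, use $\mathbb P_0$ conditioned on $X$ and the adjacent endpoint value.

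#### Proof of Theorem 2

By (2), only the upper bound needs proof. Put $\lambda_0=L\|w\|$. Note that $\|w\|\le1$, because $\pi$ maps $\mathcal X$ into $\mathcal A$.

Since $k_{\pi,\lambda}(x,\pi(x))=0$, inequality (9) gives
$$C_{G_x}(t-k_{\pi,\lambda}(x,\cdot))\ge G(x,\pi(x),t).\tag{14}$$
Thus $H_{\pi,\lambda}\ge H_\pi$, and every $\lambda\ge\lambda_0$ contributes at most $Q_{\rm KL}(\pi)-\lambda_0\rho$ to (3).

Now let $\lambda<\lambda_0$, and put $c=1/(4M)$. Choose $r\in(0,1/(8dB)]$, depending only on the model constants, with the following property. Changing $a$ by at most $r$ and $y$ by at most $Lr$ changes $\partial_yG$ and $g/L$ by at most $c/2$.

Let $E$ be the set of $(x,t)\in[r,1-r]^d\times[0,M]$ with $\partial_yG(x,\pi(x),t)\ge c$. The function $\partial_yG(x,\pi(x),t)$ has integral $1$ and is bounded by $B$. Its integral outside $E$ is at most $1/4+2drB\le1/2$. Hence $E$ has measure at least $1/(2B)$.

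Fix $(x,t)\in E$ and let $a_0=\pi(x)$. By Proposition 1 applied at the fixed $x$, both sides of (14) are unchanged by reflecting the dose axis. We may therefore assume $\partial_aG(x,a_0,t)\ge0$, so that $g(x,a_0,t)\ge Lc$.

Moving $x$ a distance $r$ along $w$ shows that $a_1=a_0+r\|w\|$ lies in $\mathcal A$ and that $k_{\pi,\lambda}(x,a_1)\le\lambda r$. For a zigzag $\gamma\ge t-k_{\pi,\lambda}(x,\cdot)$, put
$$\zeta(a)=\gamma(a)-t+L(a-a_0),\qquad z=(\lambda_0-\lambda)r\le Lr .$$
Then $\zeta$ is nondecreasing, $\zeta(a_0)\ge0$ and $\zeta(a_1)\ge z$. At points of $[a_0,a_1]$ where $\zeta\le z$, we have $|\gamma-t|\le Lr$ and hence $g\ge Lc/2$. So (9) yields
$$\Lambda_{G_x}(\gamma)-G(x,a_0,t)\ge\frac c2\min\{\zeta(a_0),z\}+\frac c4\,(z-\zeta(a_0))_+\ge\frac{cz}4 .$$

Together with (14), this gives $\|H_{\pi,\lambda}-H_\pi\|_1\ge cr(\lambda_0-\lambda)/(8B)$. Set $\rho_1=cr/(8BK)$. By Proposition 3, this $\lambda$ contributes at most
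$$Q_{\rm KL}(\pi)-\rho_1(\lambda_0-\lambda)-\lambda\rho$$
to (3). For $\rho\le\rho_1$, that is at most $Q_{\rm KL}(\pi)-\lambda_0\rho$. ∎

#### Proof of Theorem 3

Here $C$ denotes constants depending only on the model constants. By Assumptions 1–2, $\mathbb E\,\hat c_\varphi=\int G\varphi$. So $\mathbb E\hat G$ is the boxwise polynomial projection of $G$.

On a box, $G$ differs from its Taylor polynomial by a remainder of size $Ch^\beta$, with gradient of size $Ch^{\beta-1}$. The projection reproduces the polynomial. After rescaling to a fixed box, equivalence of norms on polynomials gives the same two bounds for the projected remainder. Hence the biases of $\hat G$ and $\hat g$ are at most $Ch^{\beta-1}$, uniformly.

Next, $|\varphi|\le Ch^{-(d+2)/2}$ and $\|\nabla\varphi\|\le Ch^{-(d+4)/2}$. Each summand of $\hat c_\varphi$ is therefore bounded by $Ch^{-d/2}$. It vanishes unless $(X_i,A_i)$ lies in a given cube of side $h$. Since $p\le B$ and $f_0\ge\epsilon$, its second moment is at most $Ch^{-d}h^{d+1}=Ch$.

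There are $O(N)$ coefficients, and $Nh^{d+1}\ge C^{-1}\log N$. Bernstein's inequality and a union bound give, with probability at least $1-1/N$,
$$\max_\varphi|\hat c_\varphi-\mathbb E\hat c_\varphi|\le C\sqrt{h\log N/N}.$$
On this event,
$$\|\hat G-G\|_\infty+\|\hat g-g\|_\infty\le C\Big(h^{\beta-1}+\sqrt{\frac{\log N}{Nh^{d+3}}}\Big)\le C\psi_N\sqrt{\log N}.$$
Inequality (10) completes the proof. ∎

#### Proof of Theorem 4

Use the baseline $F=F_*$ and the perturbation built for $\pi$. Take $h$, $\ell$, $\nu_0$ and $\nu_1$ from Proposition 5, with $R=\max(1,8C_1/c_1)$. Put
$$\Delta=c_1\frac\tau h\,\mu_1\ \gtrsim\ \frac{\psi_N}{\log^4N}.$$

By Proposition 4(a) and the Efron–Stein inequality, $\mathrm{Var}\,Q_\xi(\pi)=O(\tau^2/(h^2m))$. This is $o(\Delta^2)$, because $m$ grows as a power of $N$. The variable $C_1\frac{\tau}{hm}\sum_j|\xi_j|$ obeys the same variance bound, and under $\nu_0$ its mean is at most $\Delta/8$.

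Proposition 4 and Chebyshev's inequality now give, with probability tending to one,
$$Q_\xi(\pi)\ge Q_0(\pi)+\tfrac34\Delta\ \text{ under }\nu_1,\qquad\sup_{\pi'}|Q_\xi(\pi')-Q_0(\pi')|\le\tfrac14\Delta\ \text{ under }\nu_0.\tag{15}$$

On these events, an estimator with error below $\Delta/4$ identifies the prior by comparison with $Q_0(\pi)+\Delta/2$. By Proposition 5(b), the two error probabilities of any test sum to at least $1-o(1)$. Hence, under one of the priors, the estimation error is at least $\Delta/4$ with probability at least $1/2-o(1)$. ∎

#### Proof of Theorem 5

Part (i) follows from Theorem 3, because $R_{\rm DRO}(\hat\pi_{\rm DRO})\le2\sup_\pi|\hat Q_{\rm DRO}-Q_{\rm DRO}|+1/N$.

For (ii), let $L_\Pi$ be the common Lipschitz constant. By (1), $Q_{\rm DRO}$ is $L$-Lipschitz in the policy for the supremum norm. We may therefore replace $\Pi$ by its closure, which is compact.

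*Step 1: splitting the class.* Let $\pi_1,\pi_2$ be the two given policies. Choose $\delta>0$ so that the lengths of their ranges, and the gap between the ranges, all exceed $4\delta$. For $j=1,2$, let
$$\Pi_j=\{\pi\in\Pi:\|\pi-\pi_j\|_\infty\le2\delta\},$$
and let $\Pi_3$ be the rest of $\Pi$. The members of $\Pi_1$ and $\Pi_2$ are nonconstant and take values in disjoint closed intervals $\mathcal A_1$ and $\mathcal A_2$.

For $\pi\in\Pi_3$, the two sets $\{|\pi-\pi_j|\le2\delta\}$ are disjoint, closed, proper subsets of $\mathcal X$. Since $\mathcal X$ is connected, they do not cover it. By the Lipschitz bound, $\min_j|\pi-\pi_j|\ge\delta$ on a set of measure at least $2v$, where $v\in(0,1/2)$ depends only on $(\delta,L_\Pi,d)$.

*Step 2: a baseline with a tie.* Let $b_j:\mathcal X\times\mathcal A\to[0,1]$ be smooth, equal to $1$ on the graph of $\pi_j$, and zero where $|a-\pi_j(x)|\ge\delta$. Let $\tilde\chi\ge0$ be smooth, nonzero, and compactly supported in $(M/2,M)$. For $|z|\le v$, put
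$$F^{(z)}_x(a,y)=F_*(y)-b^{(z)}(x,a)\,\tilde\chi(y),\qquad b^{(z)}=(1+z)b_1+(1-z)b_2 .$$
Since $f_*$ is bounded below on the support of $\tilde\chi$, we can scale $\tilde\chi$ down so that all these families are baselines.

Write $\bar b(\pi)=\mathbb E\,b^{(z)}(X,\pi(X))$. Then $Q_{\rm KL}(\pi)=\Gamma(\bar b(\pi))$, where $\Gamma(t)=\mathcal R(F_*-t\tilde\chi)$. By Proposition 3, $\Gamma$ increases with slope at least $c_2=\|\tilde\chi\|_1/K$, which does not depend on $\rho$. Moreover,
$$\max_{\Pi_1}\bar b=1+z,\qquad\max_{\Pi_2}\bar b=1-z,\qquad\sup_{\Pi_3}\bar b\le(1+v)(1-2v)\le1-v .$$

Set $\rho_0=c_2v/(2LL_\Pi)$. For $\rho\le\rho_0$, inequality (2) gives $0\le Q_{\rm KL}-Q_{\rm DRO}\le c_2v/2$ on $\Pi$. Hence the difference
$$\max_{\Pi_1}Q_{\rm DRO}-\max_{\Pi_2}Q_{\rm DRO}$$
is positive at $z=v$ and negative at $z=-v$. It is continuous in $z$ by (10).

Fix a $z$ at which the two maxima have a common value $V$, and let $\pi_1^*,\pi_2^*$ attain them. Then $V\ge\Gamma(1)-c_2v/2$, so every member of $\Pi_3$ has value at most $V-c_2v/2$.

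*Step 3: breaking the tie undetectably.* Add to this baseline the two perturbations of Auxiliary Result 4 built for $\pi_1^*$ and $\pi_2^*$. They are supported on doses in $\mathcal A_1$ and $\mathcal A_2$, respectively, and the resulting laws lie in $\mathcal P$. Use the smaller of the two constants $c_1$ and the larger of the two constants $C_1$. Define $\nu_0$, $\nu_1$ and $\Delta$ as in the proof of Theorem 4.

Under the first prior, the coefficients of perturbation 1 have law $\nu_1$ and those of perturbation 2 have law $\nu_0$. The second prior exchanges the two laws.

By locality, only perturbation $j$ affects the policies in $\Pi_j$, so (15) applies to each side separately. Under the first prior, with probability tending to one:

- $\pi_1^*$ has value at least $V+3\Delta/4$;
- every member of $\Pi_2$ has value at most $V+\Delta/4$;
- every member of $\Pi_3$ has value at most $V-c_2v/2+o(1)$, by (10).

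Regret below $\Delta/2$ then forces $\tilde\pi\in\Pi_1$. In the same way, it forces $\tilde\pi\in\Pi_2$ under the second prior. These sets are disjoint, and by Proposition 5(b) the two laws of the sample are at total variation distance $o(1)$. Under one of the priors, the regret is therefore at least $\Delta/2$ with probability at least $1/2-o(1)$. ∎
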